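\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wS}{\widetilde{S}}
\newcommand{\uS}{\underline{S}}

\begin{document}

\title[Persistence exponents for sums of moving averages]
{Persistence exponents for partial sums of moving averages with weakly
dependent heavy-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the first $n$ partial sums of a moving average
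process are all positive. The innovations have two regularly varying tails of
index $\alpha \in (0,2)$, satisfy the $J_{1}$ functional limit theorem with a
strictly stable limit, and are strongly mixing at a rate faster than any power.
The coefficients have a nonzero sum and satisfy a weighted summability
condition. We prove that the probability is $n^{-\theta+o(1)}$, that it is
regularly varying if $\theta<1$, and we determine $\theta$ by an explicit
equation. The exponent has the classical value of Sparre Andersen and Rogozin
if and only if no partial sum of the coefficients leaves the interval between
zero and their total sum. Every value between the classical one and $1$ occurs.
The result is derived from a theorem for weakly dependent stationary sequences
whose sums and running minima are attracted to a decorated stable process. We
also find the exponent for random coefficients under a uniform summability
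assumption.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A random walk with continuous symmetric steps stays positive up to time $n$ with
a probability that does not depend on the law of the steps and is asymptotic to
$(\pi n)^{-1/2}$, see Sparre Andersen~\cite{SA54}. More generally, if the walk
is attracted to a strictly stable L\'{e}vy process $V$ with
$\rho = \Pr(V(1)<0) \in (0,1)$, then this probability is regularly varying with
index $-\rho$, see Rogozin~\cite{Ro71} and the survey by Aurzada and
Simon~\cite{AuSi15}. The number $\rho$ is called the persistence exponent of
the walk. For large classes of weakly dependent steps with a Brownian limit the
exponent is still $1/2$, see Grama et al.~\cite{GLL18}, Aurzada et
al.~\cite{AGP18} and Aurzada and Mukherjee~\cite{AuMu23}.

For dependent heavy-tailed steps, the behavior of the path has been studied
mainly through functional limit theorems. Avram and Taqqu~\cite{AvTa92} showed
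that $J_{1}$ convergence of partial sums fails for moving averages, and that
$M_{1}$ convergence holds for nonnegative coefficients. Basrak and
Krizmani\'{c}~\cite{BaKr14} obtained $M_{2}$ convergence under condition
(\ref{e:AT}) below, and Krizmani\'{c}~\cite{Kr22} proved under the same
condition the joint convergence of sums and maxima for weakly dependent
innovations and random coefficients. When (\ref{e:AT}) fails, a large innovation
may produce a short spike in the path of partial sums. Basrak, Planini\'{c} and
Soulier~\cite{BPS18} described the limit in such cases by means of the decorated
c\`{a}dl\`{a}g functions of Whitt~\cite{Wh02}.

These theorems describe the passage over a barrier which recedes at the speed
of the normalizing sequence. In this paper the barrier is fixed. We show that
the spikes, which leave no trace in the finite-dimensional limits, change the
persistence exponent, and we compute the new exponent. As far as we know it has
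not been determined before, even for $X_{i}=2Z_{i}-Z_{i-1}$ with i.i.d.~Cauchy
innovations. (The persistence of the moving average itself, rather than of its
sums, is a different problem with exponential rates, see Aurzada et
al.~\cite{AMZ21}.)

The setting is the following. Let $(Z_{i})_{i \in \mathbb{Z}}$ be strictly
stationary, let $\Pr(|Z_{1}|>x)$ be regularly varying with index $-\alpha$,
$\alpha \in (0,2)$, and suppose
\begin{equation}\label{e:pr}
 p = \lim_{x \to \infty} \frac{\Pr(Z_{1}>x)}{\Pr(|Z_{1}|>x)} >0, \qquad
 r = \lim_{x \to \infty} \frac{\Pr(Z_{1}<-x)}{\Pr(|Z_{1}|>x)} >0,
\end{equation}
with $p=r$ if $\alpha=1$. Take $a_{n}$ with $n\Pr(|Z_{1}|>a_{n}) \to 1$. Let $V$
be the strictly stable L\'{e}vy process with characteristic triple $(0,\mu,b)$,
relative to the truncation function $z1_{\{|z| \leq 1\}}$, where
\begin{equation}\label{e:mu}
 \mu(\rmd z) = \big(p 1_{\{z>0\}} + r 1_{\{z<0\}}\big)\alpha |z|^{-\alpha-1}\,\rmd z,
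\end{equation}
$b=(p-r)\alpha/(1-\alpha)$ for $\alpha \neq 1$, and $b=0$ for $\alpha=1$. Put
$\rho=\Pr(V(1)<0)$. We assume that
\begin{equation}\label{e:J1}
 \frac{1}{a_{n}} \sum_{i=1}^{\floor{n\,\cdot}} Z_{i} \dto V(\,\cdot\,)
 \qquad \textrm{in $D([0,1],\mathbb{R})$ with the $J_{1}$ topology.}
\end{equation}
If $\E Z_{1}=0$ for $\alpha>1$ and $Z_{1}$ is symmetric for $\alpha=1$, then
(\ref{e:J1}) holds for i.i.d.~innovations. By Theorem 1.1 and Corollary 1.2 in
Tyran-Kami\'{n}ska~\cite{Ty10} it then also holds under the assumptions
of~\cite{Kr22}, namely strong mixing, condition $D'$ and, for $\alpha \geq 1$,
negligibility of small jumps. With
$\cF_{k}^{l}=\sigma(Z_{i} : k \leq i \leq l)$, the strong mixing coefficients are
$$ \alpha_{Z}(n) = \sup \{ |\Pr(A \cap B)-\Pr(A)\Pr(B)| :
 A \in \cF_{-\infty}^{0},\, B \in \cF_{n}^{\infty} \}.$$

We consider the moving average process and its partial sums
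\begin{equation}\label{e:MA}
 X_{i} = \sum_{j=0}^{\infty} c_{j}Z_{i-j}, \qquad S_{n}=X_{1}+\cdots+X_{n},
\end{equation}
where
\begin{equation}\label{e:coef}
 C = \sum_{j=0}^{\infty}c_{j}>0, \qquad
 \sum_{j=0}^{\infty}(j+1)|c_{j}|^{\eta}<\infty \quad
 \textrm{for some } \eta<\alpha,\ 0<\eta \leq 1.
\end{equation}
The case $C<0$ reduces to this one by changing the signs of all $c_{j}$ and
$Z_{i}$. Let
\begin{equation}\label{e:Dpm}
 A_{j}=\frac{c_{0}+\cdots+c_{j}}{C}, \qquad
 D_{+}=\sup_{j \geq 0}\,(A_{j}-1)^{+}, \qquad D_{-}=\sup_{j \geq 0}\,(-A_{j})^{+}.
\end{equation}
The condition used in~\cite{BaKr14} and~\cite{Kr22} is
\begin{equation}\label{e:AT}
 0 \leq A_{j} \leq 1 \qquad \textrm{for all } j \geq 0,
\end{equation}
that is, $D_{+}=D_{-}=0$. Our object is the tail of the first passage time
$$ T_{x}=\inf\{ n \geq 1 : x+S_{n} \leq 0\}, \qquad x \geq 0.$$
For $0<s<\alpha$ define
\begin{equation}\label{e:psiMA}
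 \psi(s)=\psi_{0}(s) - \alpha r \int_{0}^{D_{+}} w^{s}(1+w)^{\alpha-s-1}\,\rmd w
 - \alpha p \int_{0}^{D_{-}} w^{\alpha-s-1}(1+w)^{s}\,\rmd w,
\end{equation}
where
\begin{equation}\label{e:psi0}
 \psi_{0}(s)= \begin{cases}
 \pi^{-1}\Gamma(1-\alpha)\Gamma(1+s)\Gamma(\alpha-s)
 \big[p \sin \pi s - r \sin \pi(\alpha-s)\big], & \alpha \neq 1,\\[0.3em]
 -\frac{\pi}{2}\, s \cot \pi s, & \alpha=1.
 \end{cases}
\end{equation}
The function $\psi$ has at most one zero in $(0,\alpha)$. We put
\begin{equation}\label{e:thetaMA}
 \theta=\theta(D_{+},D_{-})= \begin{cases}
 \beta/\alpha, & \textrm{if $\psi(\beta)=0$ for some $\beta \in (0,\alpha)$},\\
 1, & \textrm{otherwise}.
 \end{cases}
\end{equation}

Our main result, Theorem~\ref{t:MA}, holds under the assumptions
(\ref{e:pr})--(\ref{e:coef}). It states that if $\theta<1$ and
$\alpha_{Z}(n)=O(n^{-\lambda})$ for some $\lambda>\theta/(1-\theta)$, then
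\begin{equation}\label{e:main}
 \Pr(T_{x}>n) = n^{-\theta}L_{x}(n)
\end{equation}
with $L_{x}$ slowly varying, and $S_{n}/a_{n}$ has a limit law conditionally on
$T_{x}>n$. If $\theta=1$ and $\alpha_{Z}$ decays faster than any power, then
$\Pr(T_{x}>n)=n^{-1+o(1)}$. Moreover,
$$ \theta \geq \rho, \quad \textrm{with equality if and only if (\ref{e:AT}) holds},$$
and each value in $[\rho,1]$ is attained by a moving average of order at most
one. So the condition under which $M_{2}$ convergence was established is also
the exact condition for the classical persistence exponent.

For instance, with i.i.d.~Cauchy innovations the partial sums of the three
processes
$$ Z_{i}-Z_{i-1}+Z_{i-2}, \qquad 2Z_{i}-Z_{i-1}, \qquad -Z_{i}+2Z_{i-1}$$
have the same finite-dimensional limits, but their exponents are $1/2$,
approximately $0.58$, and $1$. The last two processes are, in law, time
reversals of each other.

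Linearity is used only to identify the limit and to control the influence of
the past. Theorem~\ref{t:general} gives (\ref{e:main}) for any stationary
sequence whose sums and running minima are attracted to a decorated stable
process with $\theta<1$, under a polynomial weak dependence condition. The
exponent is then read off from the joint intensity of the sums and the depths of
the clusters, see (\ref{e:psi}). We do not identify the slowly varying factor in
(\ref{e:main}), and for $\theta=1$ we do not prove regular variation.

For the limiting process, the spikes amount to an additional killing at a rate
proportional to $y^{-\alpha}$ at height $y$. It is known that such critical
killing changes the boundary exponents of stable processes, see Cho et
al.~\cite{CKSV20}. It is also known that the lifetime and the Yaglom limit of a
self-similar Markov process are governed by a Cram\'{e}r root, see
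Rivero~\cite{Ri07} and Haas and Rivero~\cite{HaRi12}. Our treatment of the limit
follows these ideas. The main task is to pass from the limit to the
non-Markovian sequence $(S_{n})$ on an event of vanishing probability, with no
rate of convergence and no fluctuation identities at hand.

Section~\ref{S:limit} is devoted to the limiting process, and
Section~\ref{S:dec} to two decoupling inequalities. The general theorem is
proved in Section~\ref{S:general}. It is applied to moving averages with
deterministic coefficients in Section~\ref{S:MA}, and to random coefficients in
Section~\ref{S:random}. The letter $K$ stands for finite positive constants
which may change from line to line.

\section{Decorated stable processes}\label{S:limit}

Fix $\alpha \in (0,2)$. Let $\Pi$ be a measure on
$\{(z,h) \in \mathbb{R}^{2} : h \leq z \wedge 0\} \setminus \{(0,0)\}$ such that
$\Pi(|z| \vee |h|>1)<\infty$ and $\Pi(yB)=y^{-\alpha}\Pi(B)$ for $y>0$ and Borel
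sets $B$. One should think of $z$ as the sum of a cluster of large values, and
of $h$ as its smallest partial sum. Let $\sum_{i}\delta_{(t_{i},z_{i},h_{i})}$
be a Poisson process with $t_{i}>0$ and intensity measure $Leb \times \Pi$. In
Sections~\ref{S:limit}--\ref{S:general} we denote by $\mu$ the first marginal of
$\Pi$ restricted to $z \neq 0$, and by $V$ the L\'{e}vy process with triple
$(0,\mu,b)$ constructed from the jumps $(t_{i},z_{i})$ by the L\'{e}vy--It\^{o}
representation. We suppose that
\begin{equation}\label{e:standing}
 \mu \neq 0, \quad V \textrm{ is strictly stable}, \quad \Pr(V(1)>0)>0, \quad \Pi(h<0)>0.
\end{equation}
In particular $V(1)$ has a density, and its support contains $(0,\infty)$. Put
$$ I(t)= \inf_{s \leq t}V(s) \wedge \inf_{t_{i} \leq t}\big(V(t_{i}-)+h_{i}\big).$$
We call $(V,I)$ a decorated stable process. It is self-similar with index
$1/\alpha$, and $I$ is nonincreasing and right continuous with $I(0)=0$. Let
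$\zeta=\inf\{t : I(t) \leq -1\}$ and $u_{t}(y)=\Pr(I(t)>-y)$. Then $u_{t}$ is
nondecreasing, $u_{t}(y)=0$ for $y \leq 0$, and
\begin{equation}\label{e:ut}
 u_{t}(y)=\Pr(y^{\alpha}\zeta>t), \qquad y>0.
\end{equation}
Define
\begin{equation}\label{e:psi}
 \psi(s)= sb+\int \Big[(1+z)^{s}1_{\{h>-1\}}-1-sz1_{\{|z| \leq 1\}}\Big]\,\Pi(\rmd z,\rmd h),
 \qquad 0 \leq s<\alpha.
\end{equation}
The integrand is $O(z^{2})$ near the origin and $O(1+|z|^{s})$ away from it.
Hence $\psi$ is finite, continuous and convex, and
$\psi(0)=-\Pi(h \leq -1)<0$. Let
\begin{equation}\label{e:theta}
 \beta=\sup\{s \in (0,\alpha) : \psi(s)<0\}, \qquad \theta=\beta/\alpha \in (0,1].
\end{equation}
By convexity $\psi<0$ on $[0,\beta)$. If $\theta<1$, then $\psi(\beta)=0$ and
$\psi>0$ on $(\beta,\alpha)$.

We will use the following case of Theorem 4.1 in Goldie~\cite{Go91}. Let
$Q,M,R \geq 0$ be random variables such that $R$ is independent of $(Q,M)$ and
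has the same law as $Q+MR$. Suppose that, for some $\theta>0$,
$\E M^{\theta}=1$, $\E M^{\theta}\log^{+}M<\infty$, $\E Q^{\theta}<\infty$, and
that the law of $\log M$ given $M>0$ is nonarithmetic. Then
$0<\E M^{\theta}\log M<\infty$ and
\begin{equation}\label{e:Goldie}
 \lim_{t \to \infty}t^{\theta}\Pr(R>t)=
 \frac{\E[(Q+MR)^{\theta}-(MR)^{\theta}]}{\theta \E M^{\theta}\log M}.
\end{equation}

\begin{lem}\label{l:zeta}
\emph{(i)} For each $s \in (0,\beta)$ there is $K$ such that
$u_{t}(y) \leq Ky^{s}t^{-s/\alpha}$ for all $t,y>0$.

\emph{(ii)} If $\theta<1$, then $t^{\theta}\Pr(\zeta>t) \to K_{0} \in (0,\infty)$
as $t \to \infty$. Consequently $t^{\theta}u_{t}(y) \to K_{0}(y^{+})^{\beta}$
locally uniformly in $y \in \mathbb{R}$, and the bound in \emph{(i)} holds also
for $s=\beta$.
\end{lem}

\begin{proof}
By right continuity there is $t_{0}>0$ for which the event
$B=\{\sup_{t \leq t_{0}}|V(t)|<1/2,\ \zeta>t_{0}\}$ has positive probability. Let
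$$ \sigma=t_{0} \wedge \zeta \wedge \inf\{t : |V(t)|>1/2\}, \qquad
 G=(1+V(\sigma))1_{\{\sigma<\zeta\}}.$$
Then $\sigma>0$ a.s. Before $\sigma$ the process $1+V$ stays in $[1/2,3/2]$.
Therefore $\zeta=\sigma$ if and only if $\sigma=t_{i}$ for a point with
$h_{i} \leq -(1+V(t_{i}-))$. At $y \in [1/2,3/2]$ the generator of $1+V$, killed
at such points, maps the function $y \mapsto y^{s}$ to
$$ sby^{s-1}+\int \Big[(y+z)^{s}1_{\{h>-y\}}-y^{s}-sy^{s-1}z1_{\{|z| \leq 1\}}\Big]\,
 \Pi(\rmd z,\rmd h) = y^{s-\alpha}\psi(s).$$
Here we used the homogeneity of $\Pi$ and the identity
$by^{\alpha-1}+\int z(1_{\{|z| \leq 1\}}-1_{\{|z| \leq 1/y\}})\,\mu(\rmd z)=b$,
which expresses strict stability. We apply It\^{o}'s formula up to the bounded
stopping time $\sigma$. The compensated small jumps give a square integrable
martingale, and the remaining jumps have an integrable sum since $s<\alpha$. Thus
\begin{equation}\label{e:Dynkin}
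 \E G^{s}=1+\psi(s)\E\int_{0}^{\sigma}(1+V(t))^{s-\alpha}\,\rmd t, \qquad 0 \leq s<\alpha,
\end{equation}
where $G^{0}=1_{\{G>0\}}$. In particular $\Pr(G=0)>0$.

The strong Markov property and self-similarity give
$\zeta=\sigma+G^{\alpha}\zeta'$, where $\zeta'$ is a copy of $\zeta$ independent
of $(\sigma,G)$. By iteration,
$$ \zeta=\sum_{k=1}^{\infty}\sigma_{k}(G_{1} \cdots G_{k-1})^{\alpha}$$
with i.i.d.~copies $(\sigma_{k},G_{k})$ of $(\sigma,G)$, and a.s.~only finitely
many terms are nonzero. For $s \in (0,\beta)$ we have $\E G^{s}<1$, and so
$\E\zeta^{s/\alpha} \leq t_{0}^{s/\alpha}/(1-\E G^{s})$. Now (i) follows from
(\ref{e:ut}) and Markov's inequality.

Let $\theta<1$. By (\ref{e:Dynkin}), $\E G^{\beta}=1$ and $\E G^{s}<\infty$ for
$\beta<s<\alpha$. On $B$ we have $G=1+V(t_{0})$, and $V(t_{0})$ has a density,
so $\log G$ is nonarithmetic given $G>0$. Hence (\ref{e:Goldie}) applies with
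$Q=\sigma$ and $M=G^{\alpha}$. The limit is positive because $\sigma>0$. The
other assertions follow from (\ref{e:ut}) and the monotonicity of $u_{t}$.
\end{proof}

Denote by $\psi_{0}$ the function (\ref{e:psi}) for the process without spikes,
in which every $h$ is replaced by $z \wedge 0$. Then
\begin{equation}\label{e:psidiff}
 \psi(s)=\psi_{0}(s)-\int(1+z)^{s}1_{\{h \leq -1<z\}}\,\Pi(\rmd z,\rmd h).
\end{equation}

\begin{lem}\label{l:univ}
Suppose $V$ has jumps of both signs, and let $\rho=\Pr(V(1)<0)$. Then
$\theta \geq \rho$, with equality if and only if $\Pi(h<z \wedge 0)=0$.
\end{lem}

\begin{proof}
As $V$ has positive jumps, $\psi_{0}(s) \to \infty$ when $s \uparrow \alpha$.
So $\psi_{0}$ has a zero $\beta_{0} \in (0,\alpha)$. By Lemma~\ref{l:zeta}(ii),
$\Pr(\inf_{s \leq t}V(s)>-1)$ is asymptotic to a positive multiple of
$t^{-\beta_{0}/\alpha}$. By Bingham~\cite{Bi73} (see also relation (2.16)
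in~\cite{AuSi15}) it is asymptotic to a positive multiple of $t^{-\rho}$. Hence
$\beta_{0}=\alpha\rho$. By homogeneity, $\Pi(h \leq -1<z)=0$ if and only if
$\Pi(h<z \wedge 0)=0$. In that case $\psi=\psi_{0}$. Otherwise
$\psi(\alpha\rho)<0$ by (\ref{e:psidiff}), and so $\beta>\alpha\rho$.
\end{proof}

\section{Weak dependence and decoupling}\label{S:dec}

In this section and the next, $(Z_{i})_{i \in \mathbb{Z}}$ is an arbitrary
strictly stationary sequence and $X_{i}=f(Z_{i},Z_{i-1},\ldots)$ for a real
measurable function $f$. Let $S_{0}=0$, $S_{n}=X_{1}+\cdots+X_{n}$, and
$$ \uS_{n}=\min_{0 \leq k \leq n}S_{k}, \qquad S_{n}^{*}=\max_{0 \leq k \leq n}|S_{k}|.$$
If $\xi$ is a function of $(Z_{i})$, we write $\xi \circ \Theta^{j}$ for the same
function of $(Z_{j+i})$. Thus $S_{k} \circ \Theta^{j}=S_{j+k}-S_{j}$. We impose
two conditions.

\begin{cond}\label{c:limit}
There are a decorated stable process $(V,I)$ satisfying $(\ref{e:standing})$ and
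a sequence $(a_{n})$, regularly varying with index $1/\alpha$, such that
$S_{n}/a_{n} \dto V(1)$, $\uS_{n}/a_{n} \dto I(1)$, and the sequence
$(S_{n}^{*}/a_{n})$ is tight.
\end{cond}

\begin{cond}\label{c:mix}
For some $\kappa \in (0,1)$ it holds that
$\alpha_{Z}(n)=O(n^{-\kappa/(1-\kappa)})$, and there are $\cF_{1}^{k}$--measurable
random variables $\wS_{k}$, $k \geq 1$, such that
$H=\sup_{k \geq 1}|S_{k}-\wS_{k}|$ satisfies $\Pr(H>a_{n})=O(n^{-\kappa})$.
\end{cond}

If $X_{i}=Z_{i}$ one can take $H=0$, and Condition~\ref{c:mix} is just a mixing
rate. We put $\wS_{0}=0$ and $\wS_{n}^{*}=\max_{k \leq n}|\wS_{k}|$. Passing to an
asymptotically equivalent sequence, we may assume that $\varphi(a_{n})=n$ for an
increasing homeomorphism $\varphi$ of $[0,\infty)$ which is regularly varying
with index $\alpha$. Then $\Pr(H>y) \leq K\varphi(y)^{-\kappa}$ for $y>0$. For
this and for Potter's bounds we refer to Bingham et al.~\cite{BGT87}, Chapter 1.

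The first lemma derives a large deviation bound from tightness by blocking. For
the connection between stable limits and large deviations under strong mixing,
compare Denker and Jakubowski~\cite{DeJa89}.

\begin{lem}\label{l:LD}
Under Conditions~\ref{c:limit} and~\ref{c:mix} there is $K$ such that for all
$j \geq 0$, $m \geq 1$, $y>0$ and $B \in \cF_{-\infty}^{j}$,
$$ \Pr\big(B \cap \{S_{m}^{*} \circ \Theta^{j}>y\}\big) \leq
 K\Big(\Pr(B)\frac{m}{\varphi(y)}+\varphi(y)^{-\kappa}\Big).$$
\end{lem}

\begin{proof}
It suffices to consider large $y$. We begin with the case $\Pr(B)=1$. For
$N \in \mathbb{N}$ and $\Lambda \geq 1$ let $l=\ceil{\Lambda N^{1-\kappa}}$,
$g=m+l$ and $J=\floor{N/g}$. Since $J \leq N^{\kappa}/\Lambda$, we can fix
$\Lambda$ and $L$, independently of $N$ and $m$, so that
$$ J\alpha_{Z}(l) \leq \tfrac{1}{8}, \qquad J\Pr(H>a_{N}) \leq \tfrac{1}{8}, \qquad
 \Pr\big(2S_{N}^{*}>(L-1)a_{N}\big) \leq \tfrac{1}{8}.$$
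The events $B_{i}=\{\wS_{m}^{*} \circ \Theta^{ig}>La_{N}\} \in \cF_{ig+1}^{ig+m}$
have a common probability $v$. If $B_{i}$ occurs for some $0 \leq i<J$, then
$2S_{N}^{*}>(L-1)a_{N}$ or $H \circ \Theta^{ig}>a_{N}$. Hence
$$ \tfrac{3}{4} \leq \Pr\Big(\bigcap_{0 \leq i<J}B_{i}^{c}\Big) \leq
 (1-v)^{J}+J\alpha_{Z}(l) \leq e^{-vJ}+\tfrac{1}{8},$$
and so $vJ \leq \log(8/5)<1/2$. If $J \geq 1$, then $J \geq N/(2g)$ and we get
$v \leq g/N$. If $J=0$ this bound is trivial. It follows that
$$ \Pr\big(S_{m}^{*}>(L+1)a_{N}\big) \leq v+\Pr(H>a_{N}) \leq K(m/N+N^{-\kappa}).$$
We take $N=\floor{\varphi(y/(L+1))}$, which is comparable to $\varphi(y)$, and
obtain the claim for $\Pr(B)=1$. The same bound holds for $\wS_{m}^{*}$, because
$\wS_{m}^{*} \leq S_{m}^{*}+H$.

For general $B$ let $l=\ceil{\varphi(y)^{1-\kappa}}$. We have
$$ S_{m}^{*} \circ \Theta^{j} \leq S_{l}^{*} \circ \Theta^{j}+H \circ \Theta^{j+l}
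 +\wS_{m}^{*} \circ \Theta^{j+l}.$$
Each of the first two terms exceeds $y/3$ with probability at most
$K\varphi(y)^{-\kappa}$. The third term is $\cF_{j+l+1}^{\infty}$--measurable. So
the probability that it exceeds $y/3$ and $B$ occurs is at most
$\Pr(B)\Pr(\wS_{m}^{*}>y/3)+\alpha_{Z}(l)$, where
$\alpha_{Z}(l) \leq K\varphi(y)^{-\kappa}$.
\end{proof}

The second lemma takes the place of the Markov property. Its point is that the
error caused by weak convergence, for which we have no rate, is proportional to
the probability of the past event.

\begin{lem}\label{l:Markov}
Assume Conditions~\ref{c:limit} and~\ref{c:mix}, and fix $t>0$ and
$\delta \in (0,1)$. There are $K$ and $n_{0}$ such that for all $n \geq n_{0}$,
all $B \in \cF_{-\infty}^{n}$ and all $\cF_{-\infty}^{n}$--measurable $Y$ which are
positive on $B$,
\begin{align*}
 \E[u_{t}(Y-\delta)1_{B}]-\delta\Pr(B)-Kn^{-\kappa}
 &\leq \Pr\big(B \cap \{a_{n}Y+\uS_{\floor{tn}} \circ \Theta^{n}>0\}\big)\\
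 &\leq \E[u_{t}(Y+\delta)1_{B}]+\delta\Pr(B)+Kn^{-\kappa}.
\end{align*}
\end{lem}

\begin{proof}
Let $l=\ceil{n^{1-\kappa}}$, so that $\alpha_{Z}(l)=O(n^{-\kappa})$, and let
$$ U_{n}=\frac{1}{a_{n}}\,\uS_{\floor{tn}} \circ \Theta^{n}, \qquad
 U_{n}'=\frac{1}{a_{n}}\min_{0 \leq k \leq \floor{tn}-l}\wS_{k} \circ \Theta^{n+l}.$$
Then $U_{n}'$ is $\cF_{n+l+1}^{\infty}$--measurable and
$a_{n}|U_{n}-U_{n}'| \leq S_{l}^{*} \circ \Theta^{n}+H \circ \Theta^{n+l}$. By
Lemma~\ref{l:LD}, $\Pr(|U_{n}-U_{n}'|>\epsilon)=O(n^{-\kappa})$ for every
$\epsilon>0$. Hence $U_{n}' \dto I(t)$. Take $\epsilon=\delta/3$. Convergence in
the L\'{e}vy metric gives, for large $n$,
$$ u_{t}(y-\epsilon)-\epsilon \leq \Pr(U_{n}'>-y) \leq u_{t}(y+\epsilon)+\epsilon,
 \qquad y \in \mathbb{R}.$$
Choose $J \in \mathbb{N}$ with $u_{t}((J-2)\epsilon) \geq 1-\epsilon$. Split $B$
into the events $B_{i}=B \cap \{i\epsilon<Y \leq (i+1)\epsilon\}$, $0 \leq i<J$,
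and $B_{J}=B \cap \{Y>J\epsilon\}$.

Let $i<J$. Up to errors $O(n^{-\kappa})$, which are uniform in $B$ and $Y$, the
probability $\Pr(B_{i} \cap \{Y+U_{n}>0\})$ lies between
$\Pr(B_{i})\Pr(U_{n}'>-(i-1)\epsilon)$ and $\Pr(B_{i})\Pr(U_{n}'>-(i+2)\epsilon)$,
and hence between
$$ \Pr(B_{i})\big[u_{t}((i-2)\epsilon)-\epsilon\big] \qquad \textrm{and} \qquad
 \Pr(B_{i})\big[u_{t}((i+3)\epsilon)+\epsilon\big].$$
On $B_{i}$ we have $Y-\delta \leq (i-2)\epsilon$ and $(i+3)\epsilon \leq Y+\delta$.
For $i=J$ the same probability lies between
$(1-2\epsilon)\Pr(B_{J})-O(n^{-\kappa})$ and $\Pr(B_{J})$, while
$u_{t}(Y+\delta) \geq 1-\epsilon$ on $B_{J}$. Summation over $i$ completes the
proof.
\end{proof}

\section{Persistence for stationary sequences}\label{S:general}

Conditions~\ref{c:limit} and~\ref{c:mix} are in force throughout this section,
and $\beta$ and $\theta$ are given by (\ref{e:theta}). Fix $x \geq 0$ and write
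$$ p_{n}=\Pr(T_{x}>n), \qquad
 \nu_{n}(\,\cdot\,)=\Pr\big(T_{x}>n,\ (x+S_{n})/a_{n} \in \cdot\,\big).$$
For fixed $t$ and $\delta$, Lemma~\ref{l:Markov} gives for $n \geq n_{0}$
\begin{align}
 p_{n+\floor{tn}} &\leq \int u_{t}(y+\delta)\,\nu_{n}(\rmd y)+\delta p_{n}+Kn^{-\kappa},\label{e:up}\\
 p_{n+\floor{tn}} &\geq \int u_{t}(y-\delta)\,\nu_{n}(\rmd y)-\delta p_{n}-Kn^{-\kappa}.\label{e:low}
\end{align}
To use these inequalities we must prevent the mass of $\nu_{n}/p_{n}$ from
escaping to zero or to infinity.

We start with two observations. First, there is $\epsilon_{0} \in (0,1/2]$ such
that
\begin{equation}\label{e:seed}
 \Pr(S_{k}>0 \textrm{ for } n \leq k \leq 2n) \geq \epsilon_{0} \qquad \textrm{for large } n.
\end{equation}
To see this, choose $y$ with $u_{1}(y-1/4) \geq 3/4$ and apply
Lemma~\ref{l:Markov} with $t=1$, $\delta=1/4$, $Y=S_{n}/a_{n}$ and $B=\{Y>y\}$.
The probability in (\ref{e:seed}) is at least $\Pr(B)/2-o(1)$, and
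$\Pr(B) \to \Pr(V(1)>y)>0$. Second, for all $m,n \geq 1$,
\begin{equation}\label{e:lastmin}
 \Pr(S_{k}>0 \textrm{ for } m \leq k \leq m+n) \leq m\Pr(T_{0}>n) \leq mp_{n}.
\end{equation}
Indeed, on the event on the left, the last index $j$ at which
$S_{0},\ldots,S_{m+n}$ attain their minimum is smaller than $m$, and
$S_{j+k}-S_{j}>0$ for $1 \leq k \leq n$. Stationarity is used in a similar way
in~\cite{AGP18}.

\begin{lem}\label{l:Potter}
Let $\theta<\gamma<\kappa$. Then $n^{\gamma}p_{n} \to \infty$, and there is $K$
such that $k^{\gamma}p_{k} \leq Kn^{\gamma}p_{n}$ for all $1 \leq k \leq n$.
\end{lem}

\begin{proof}
For $1 \leq m \leq n$ let $q_{n}$ be the probability that $x+S_{k}>0$ for
$m \leq k \leq n$, and let $\nu_{n}'$ be the law of $(x+S_{n})/a_{n}$ restricted
to this event. By Lemma~\ref{l:Markov}, relations (\ref{e:up}) and (\ref{e:low})
hold for $q_{n}$ and $\nu_{n}'$, with $K$ and $n_{0}$ independent of $m$ and $x$.
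Call $n \geq m$ good if
$$ q_{n} \geq n^{-\gamma} \qquad \textrm{and} \qquad q_{2n} \geq \epsilon_{0}q_{n}.$$
We show that each large good integer produces another one. In this step the
meaning of ``large'' does not depend on $m$ or $x$.

Choose $\delta_{0}>0$ with $u_{1}(2\delta_{0})+\delta_{0} \leq \epsilon_{0}/4$. If
$n$ is good and large, (\ref{e:up}) with $t=1$ and $\delta=\delta_{0}$ yields
$\epsilon_{0}q_{n} \leq \nu_{n}'((\delta_{0},\infty))+\epsilon_{0}q_{n}/4+Kn^{-\kappa}$.
Since $\gamma<\kappa$, we get
\begin{equation}\label{e:nocollapse}
 \nu_{n}'((\delta_{0},\infty)) \geq \epsilon_{0}q_{n}/2.
\end{equation}
Since $\theta<\gamma$, Lemma~\ref{l:zeta}(ii) allows us to fix $J \in \mathbb{N}$
with $(\epsilon_{0}/2)\,u_{2^{J}-1}(\delta_{0}/2) \geq 4 \cdot 2^{-J\gamma}$. Then
(\ref{e:low}) with $t=2^{J}-1$ and $\delta=(\delta_{0}/2) \wedge 2^{-J\gamma}$
gives, for good and large $n$,
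$$ q_{2^{J}n} \geq 3 \cdot 2^{-J\gamma}q_{n}-Kn^{-\kappa} \geq 2 \cdot 2^{-J\gamma}q_{n}.$$
Put $v_{j}=(2^{j}n)^{\gamma}q_{2^{j}n}$. We have $v_{J} \geq 2v_{0}$, and
$v_{j+1} \leq 2^{\gamma}v_{j}$ because $(q_{n})$ is nonincreasing. Let $j$ be the
largest index smaller than $J$ with $v_{j+1} \geq v_{j}$. Then
$$ v_{j} \geq 2^{-\gamma}v_{j+1} \geq 2^{-\gamma}v_{J}>v_{0} \geq 1.$$
Thus $j \geq 1$, and $2^{j}n$ is good, as $2^{-\gamma} \geq \epsilon_{0}$.

Therefore one large good integer generates an infinite sequence of integers,
with successive ratios in $[2,2^{J}]$, along which $n^{\gamma}q_{n}$ increases.
By monotonicity of $(q_{n})$ this implies
\begin{equation}\label{e:almostinc}
 \inf_{n \geq m}n^{\gamma}q_{n}>0 \qquad \textrm{and} \qquad
 \sup_{m \leq k \leq n}\frac{k^{\gamma}q_{k}}{n^{\gamma}q_{n}}<\infty.
\end{equation}

We use this twice. First take the starting point $0$ and $m$ large. By
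(\ref{e:seed}) the integer $n=m$ is good. So (\ref{e:almostinc}) and
(\ref{e:lastmin}) give $\inf_{n}n^{\gamma}p_{n}>0$, for any $x \geq 0$. This
holds for every $\gamma \in (\theta,\kappa)$, and hence
$n^{\gamma}p_{n} \to \infty$ for every such $\gamma$. Now take the given $x$ and
$m=1$, so that $q_{n}=p_{n}$. As $2^{j\gamma}p_{2^{j}} \to \infty$, there are
infinitely many $j$ with
$2^{(j+1)\gamma}p_{2^{j+1}} \geq 2^{j\gamma}p_{2^{j}} \geq 1$. For these $j$ the
integer $2^{j}$ is good, and (\ref{e:almostinc}) gives the second assertion.
\end{proof}

The next lemma bounds the contribution of paths which survive by making an early
large jump.

\begin{lem}\label{l:tail}
Let $0<\gamma<\kappa$, $0<s<\alpha$ and
$w_{n}=1+\max_{1 \leq k \leq n}k^{\gamma}p_{k}$. There is $K$ such that for all
large $n$ and all $L \geq 1$,
$$ \nu_{n}((L,\infty)) \leq KL^{-s}n^{-\gamma}w_{n}+Kn^{-\kappa}(\log n)^{5}.$$
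\end{lem}

\begin{proof}
Let $J=\ceil{\log_{2}n}$, $m_{-1}=0$, and for $0 \leq j \leq J$ let
$$ m_{j}=2^{j}, \qquad y_{j}=\frac{La_{n}}{4(J-j+1)^{2}}.$$
Then $\sum_{j}y_{j}<La_{n}/2$, and $x \leq a_{n}/2$ for large $n$. So if $T_{x}>n$
and $x+S_{n}>La_{n}$, there is $j \leq J$ for which $T_{x}>m_{j-1}$ and
$S^{*}_{m_{j}-m_{j-1}} \circ \Theta^{m_{j-1}}>y_{j}$. Lemma~\ref{l:LD} yields
$$ \nu_{n}((L,\infty)) \leq K\sum_{j=0}^{J}
 \Big(\frac{2^{j}p_{m_{j-1}}}{\varphi(y_{j})}+\varphi(y_{j})^{-\kappa}\Big),$$
with $p_{0}=1$. Here $p_{m_{j-1}} \leq 2 \cdot 2^{-j\gamma}w_{n}$. Since
$s<\alpha<2$ and $\min_{j}y_{j} \to \infty$ uniformly in $L \geq 1$, Potter's
bounds give $\varphi(y_{j}) \geq K^{-1}(J-j+1)^{-4}L^{s}n$. It remains to note
that $\sum_{j}(J-j+1)^{4}\,2^{j(1-\gamma)} \leq Kn^{1-\gamma}$ and
$\sum_{j}(J-j+1)^{4} \leq K(\log n)^{5}$.
\end{proof}

\begin{thm}\label{t:general}
Let $(X_{i})$ satisfy Conditions~\ref{c:limit} and~\ref{c:mix}, let $\theta$ be
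defined by $(\ref{e:psi})$ and $(\ref{e:theta})$, and let $x \geq 0$.
\begin{itemize}
\item[(a)] It holds that $\liminf_{n \to \infty}n\Pr(T_{x}>n)>0$, and
$\Pr(T_{x}>n)=O(n^{-\gamma})$ for every $\gamma<\theta \wedge \kappa$.
\item[(b)] If $\theta<\kappa$, then $\Pr(T_{x}>n)$ is regularly varying with
index $-\theta$.
\item[(c)] If $\theta<\kappa$, then conditionally on $T_{x}>n$ the variable
$S_{n}/a_{n}$ converges in distribution to a positive random variable $Y$. Its
law is the only one on $(0,\infty)$ such that, for $Y$ independent of $\zeta$,
\begin{equation}\label{e:Pareto}
 \Pr(Y^{\alpha}\zeta>t)=(1+t)^{-\theta}, \qquad t \geq 0.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(a) The lower bound follows from (\ref{e:seed}) and (\ref{e:lastmin}) with $m=n$.
For the upper bound let $0<\gamma<\theta \wedge \kappa$, choose
$\alpha\gamma<s'<s<\beta$, and let $w_{n}$ be as in Lemma~\ref{l:tail}. For an
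integer $M \geq 2$ and $\delta<1$, Lemma~\ref{l:zeta}(i) gives
$$ u_{M-1}(y+\delta) \leq g(y):=1 \wedge \big(KM^{-s'/\alpha}(y+1)^{s'}\big).$$
The function $g$ is nondecreasing and bounded by $1$. So by Lemma~\ref{l:tail},
$$ \int g\,\rmd\nu_{n} \leq g(1)p_{n}+\int_{1}^{\infty}\nu_{n}((L,\infty))\,\rmd g(L)
 \leq K_{1}M^{-s'/\alpha}n^{-\gamma}w_{n}+o(n^{-\gamma}),$$
where $K_{1}$ does not depend on $M$. Now (\ref{e:up}) with $t=M-1$ implies
$$ (Mn)^{\gamma}p_{Mn} \leq \big(K_{1}M^{\gamma-s'/\alpha}+\delta M^{\gamma}\big)w_{n}+o(1).$$
Fix $M$, and then $\delta$, so that the factor in front of $w_{n}$ is at most
$1/4$. Taking $n=\floor{N/M}$ we find $N_{0}$ such that
$N^{\gamma}p_{N} \leq 2(Mn)^{\gamma}p_{Mn} \leq w_{N}/2+1$ for $N \geq N_{0}$.
Hence $w_{N} \leq (1+N_{0}^{\gamma}) \vee (w_{N}/2+2)$ for all $N$, that is,
\begin{equation}\label{e:wbound}
 \sup_{N}w_{N} \leq (1+N_{0}^{\gamma}) \vee 4.
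\end{equation}

(b) Fix $\gamma \in (\theta,\kappa)$ and $s \in (\beta,\alpha)$, and let
$\pi_{n}=\nu_{n}/p_{n}$. By Lemma~\ref{l:Potter} we have
$w_{n} \leq Kn^{\gamma}p_{n}$, $n^{-\kappa}(\log n)^{5}=o(p_{n})$ and
$\inf_{n}p_{2n}/p_{n}>0$. Lemma~\ref{l:tail} therefore gives
\begin{equation}\label{e:pitail}
 \pi_{n}((L,\infty)) \leq KL^{-s}+o(1) \qquad \textrm{uniformly in } L \geq 1.
\end{equation}
The argument which led to (\ref{e:nocollapse}), with $\inf_{n}p_{2n}/p_{n}$ in
place of $\epsilon_{0}$, shows that $\liminf_{n}\pi_{n}((\delta_{1},\infty))>0$
for some $\delta_{1}>0$. Together with (\ref{e:pitail}), this gives
$\epsilon_{1}>0$ and $\Lambda_{0} \geq 1$ such that
$$ \chi_{n}(\Lambda):=\int_{(0,\Lambda]}y^{\beta}\,\pi_{n}(\rmd y) \geq \epsilon_{1}
 \qquad \textrm{for all large $n$ and all } \Lambda \geq \Lambda_{0}.$$

Apply (\ref{e:up}) and (\ref{e:low}) with $t=M-1$ and $\delta=1/M$, and multiply
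by $M^{\theta}/p_{n}$. As $M \to \infty$ we have $\delta M^{\theta} \to 0$, and by
Lemma~\ref{l:zeta}(ii) the functions $M^{\theta}u_{M-1}(y \pm 1/M)$ converge to
$K_{0}y^{\beta}$ uniformly on $(0,\Lambda]$. For $y>\Lambda$ they are bounded by
$M^{\theta} \wedge (Ky^{\beta})$. By (\ref{e:pitail}), for fixed $M$ the integral
of this bound over $(\Lambda,\infty)$ with respect to $\pi_{n}$ is at most
$K\Lambda^{\beta-s}+o(1)$, with $K$ independent of $M$ and $\Lambda$. Hence
$$ \limsup_{M \to \infty}\,\limsup_{n \to \infty}
 \Big|M^{\theta}\frac{p_{Mn}}{p_{n}}-K_{0}\chi_{n}(\Lambda)\Big| \leq K\Lambda^{\beta-s}.$$
Given $\epsilon \in (0,1)$, choose $\Lambda \geq \Lambda_{0}$ for which the
right-hand side is smaller than $\epsilon K_{0}\epsilon_{1}$. Then for any two
sufficiently large integers $M$ and $M'$, and all $n$ large enough,
\begin{equation}\label{e:ratio}
 \frac{1-\epsilon}{1+\epsilon} \leq \Big(\frac{M'}{M}\Big)^{\theta}\frac{p_{M'n}}{p_{Mn}}
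 \leq \frac{1+\epsilon}{1-\epsilon}.
\end{equation}
Let $t>1$. For large $N$ and $n=\floor{N/M}$ we have $Mn \leq N \leq (M+1)n$, and
therefore
$$ \frac{p_{\ceil{t(M+1)}n}}{p_{Mn}} \leq \frac{p_{\floor{tN}}}{p_{N}}
 \leq \frac{p_{\floor{tM}n}}{p_{(M+1)n}}.$$
We use (\ref{e:ratio}) on both sides and let $N \to \infty$, then
$M \to \infty$, and then $\epsilon \to 0$. This gives
$p_{\floor{tN}}/p_{N} \to t^{-\theta}$.

(c) By (\ref{e:pitail}) the sequence $(\pi_{n})$ is tight on $[0,\infty)$. Let
$Y$, independent of $\zeta$, be distributed according to a subsequential limit.
Divide (\ref{e:up}) and (\ref{e:low}) by $p_{n}$. Part (b) and the monotonicity
of $u_{t}$ yield
$$ \E u_{t}(Y-2\delta)-\delta \leq (1+t)^{-\theta} \leq \E u_{t}(Y+2\delta)+\delta.$$
Letting $\delta \to 0$ and using (\ref{e:ut}) we obtain
$\Pr(Y^{\alpha}\zeta>t) \leq (1+t)^{-\theta} \leq \Pr(Y^{\alpha}\zeta \geq t)$ for
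all $t>0$. This proves (\ref{e:Pareto}), and in particular $Y>0$ a.s. For real
$v$ it follows that
$$ \E Y^{i\alpha v}\,\E\zeta^{iv}=\frac{\Gamma(1+iv)\Gamma(\theta-iv)}{\Gamma(\theta)} \neq 0.$$
This determines the characteristic function of $\log Y$, so all subsequential
limits coincide. Finally, $x/a_{n} \to 0$.
\end{proof}

\begin{rem}
Relation (\ref{e:Pareto}) is the factorization of the Pareto law by which Haas
and Rivero~\cite{HaRi12} describe Yaglom limits of self-similar Markov processes
(see their Theorem 1.6).
\end{rem}

\begin{rem}
For jointly regularly varying sequences, convergence to a decorated process is
provided by Theorem 4.5 in~\cite{BPS18}, under assumptions on clustering, mixing
and small values. Suppose it holds without centering, and the limit satisfies
(\ref{e:standing}). Then Condition~\ref{c:limit} holds, and $\Pi$ is the image of
$\vartheta\alpha y^{-\alpha-1}\,\rmd y \times \Pr$ under
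$$ (y,Q) \mapsto \Big(y\sum_{j}Q_{j},\ y\inf_{k}\sum_{j \leq k}Q_{j}\Big),$$
where $\vartheta$ is the extremal index of $(|X_{i}|)$ and $(Q_{j})$ is the
normalized cluster of~\cite{BPS18}. If $V$ has jumps of both signs, then by
Lemma~\ref{l:univ} we have $\theta=\rho$ if and only if, almost surely, no
partial sum of the cluster is smaller than both zero and the sum of the cluster.
\end{rem}

\section{Moving average processes with deterministic coefficients}\label{S:MA}

We return to the setting of Section~\ref{intro}. Let $\Pi$ be the image of the
measure (\ref{e:mu}) under $z \mapsto (z,h(z))$, where
\begin{equation}\label{e:hz}
 h(z)=-D_{-}z \quad \textrm{for } z>0, \qquad h(z)=(1+D_{+})z \quad \textrm{for } z<0.
\end{equation}
Then (\ref{e:standing}) holds because $p,r>0$.

\begin{prop}\label{p:theta}
For this $\Pi$, the function $(\ref{e:psi})$ and the exponent $(\ref{e:theta})$
are given by $(\ref{e:psiMA})$--$(\ref{e:thetaMA})$. The function
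$\theta(D_{+},D_{-})$ is continuous on $[0,\infty)^{2}$ and nondecreasing in each
variable. It equals $\rho$ if and only if $D_{+}=D_{-}=0$. Further,
$\theta(D_{+},0)<1$ for all $D_{+}$, $\theta(D_{+},0) \to 1$ as
$D_{+} \to \infty$, and $\theta(D_{+},D_{-})=1$ if $D_{-}$ is large enough.
\end{prop}

\begin{proof}
For $\alpha \neq 1$ the value of $b$ gives
$\psi_{0}(s)=\int[((1+z)^{+})^{s}-1-sz1_{\{\alpha>1\}}]\,\mu(\rmd z)$. The
integrals over the two half-lines are beta integrals, continued analytically in
$\alpha$ and $s$, and we obtain
$$ \psi_{0}(s)=\alpha\Gamma(-\alpha)\Big[p\,\frac{\Gamma(\alpha-s)}{\Gamma(-s)}
 +r\,\frac{\Gamma(1+s)}{\Gamma(1+s-\alpha)}\Big].$$
The reflection formula turns this into (\ref{e:psi0}). The case $\alpha=1$
follows by continuity in $\alpha$ with $p=r=1/2$. (The function $\psi_{0}$ is the
Laplace exponent in the Lamperti representation of the killed stable process,
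see Caballero and Chaumont~\cite{CaCh06}.) By (\ref{e:hz}), $h(z) \leq -1<z$
means that $-1<z \leq -1/(1+D_{+})$ or $z \geq 1/D_{-}$. The substitutions
$z=-1/(1+w)$ and $z=1/w$ in (\ref{e:psidiff}) give (\ref{e:psiMA}).

For fixed $s$, the value $\psi(s)$ is continuous and decreasing in $D_{+}$ and
$D_{-}$. Since $\psi<0$ on $(0,\beta)$ and $\psi>0$ on $(\beta,\alpha)$, this
implies continuity and monotonicity of $\theta$. The case of equality with
$\rho$ is Lemma~\ref{l:univ}. If $D_{-}=0$, then $\psi_{0}-\psi$ is bounded on
$(0,\alpha)$ while $\psi_{0}(\alpha-)=\infty$, and so $\theta<1$. For each $s$ we
have $\psi(s) \to -\infty$ as $D_{+} \to \infty$, and so $\theta \to 1$. Finally,
for $D_{-}=1$ and $D_{+}=0$ the factor $(1+z)^{s}1_{\{h>-1\}}$ in (\ref{e:psi}) is
at most $4$, and $\psi$ is bounded on $(0,\alpha)$. Hence (\ref{e:psiMA}) gives
$\psi(s) \leq K-p(D_{-}^{\alpha}-1)$ for all $D_{-} \geq 1$, $D_{+} \geq 0$ and
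$s \in (0,\alpha)$, which is negative for large $D_{-}$.
\end{proof}

For i.i.d.~innovations the form of the limit in the next proposition is known
from~\cite{BPS18}. We give a direct proof which uses only (\ref{e:J1}), and the
finite order approximation employed in~\cite{Kr22}.

\begin{prop}\label{p:cond}
Suppose $Z_{1}$ is regularly varying with index $\alpha \in (0,2)$ and
$(\ref{e:pr})$--$(\ref{e:coef})$ hold with $C=1$. Then Condition~\ref{c:limit}
holds with $\Pi$ as above. If $\alpha_{Z}(n)=O(n^{-\lambda})$ for some
$\lambda>0$, then Condition~\ref{c:mix} holds with $\kappa=\lambda/(1+\lambda)$.
\end{prop}

\begin{proof}
Let $R_{k}=Z_{1}+\cdots+Z_{k}$, $e_{j}=\sum_{i>j}|c_{i}|$, and
$$ \wS_{k}=\sum_{i=1}^{k}A_{k-i}Z_{i}=\sum_{j=0}^{k-1}c_{j}R_{k-j}.$$
Then $S_{k}-\wS_{k}=\sum_{j \geq 0}(A_{k+j}-A_{j})Z_{-j}$, and so
\begin{equation}\label{e:Hbound}
 H \leq \sum_{j=0}^{\infty}e_{j}|Z_{-j}|, \qquad
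 S_{n}^{*} \leq H+\|c\|_{1}\max_{k \leq n}|R_{k}|,
\end{equation}
where $\|c\|_{1}=\sum_{j}|c_{j}|$. We have
$\sum_{j}e_{j}^{\eta} \leq \sum_{i}i|c_{i}|^{\eta}<\infty$. Hence
$\E H^{s}<\infty$ for all $s \in [\eta,\alpha)$, by subadditivity if $s \leq 1$
and by Minkowski's inequality if $s>1$. So $\Pr(H>a_{n})=O(n^{-\kappa})$ for
every $\kappa<1$, which proves the second assertion. Tightness of
$S_{n}^{*}/a_{n}$ follows from (\ref{e:Hbound}) and (\ref{e:J1}). Since
$|\wS_{n}-R_{n}| \leq \sum_{j}e_{j}|Z_{n-j}|$, we also have
$S_{n}/a_{n} \dto V(1)$.

It remains to show that $\min_{0 \leq k \leq n}\wS_{k}/a_{n} \dto I(1)$. By
(\ref{e:J1}) and Skorokhod's representation theorem we may argue pathwise.
Suppose that $v_{n}=R_{\floor{n\,\cdot}}/a_{n}$ converges in the $J_{1}$ topology
to a function $v$ which is continuous at $1$. With $A_{-1}=0$, $A_{\infty}=1$ and
$v(0-)=v(0)=0$ put
$$ F_{n}(c)=\min_{0 \leq k \leq n}\frac{\wS_{k}}{a_{n}}, \qquad
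 F(c)=\inf_{0 \leq t \leq 1}\ \inf_{-1 \leq j \leq \infty}
 \big[v(t-)+A_{j}(v(t)-v(t-))\big].$$
For $v=V$ we have $F(c)=I(1)$, by (\ref{e:hz}). So we need
$F_{n}(c) \to F(c)$. For two sequences $c$ and $c'$ with sum $1$,
\begin{equation}\label{e:Lip}
 |F_{n}(c)-F_{n}(c')| \leq \|c-c'\|_{1}\sup|v_{n}|, \qquad
 |F(c)-F(c')| \leq 2\|c-c'\|_{1}\sup|v|.
\end{equation}
Approximating $c$ by $(c_{0},\ldots,c_{q-1},\sum_{j \geq q}c_{j},0,\ldots)$, we may
thus assume that $A_{j}=1$ for $j \geq q$. Put $\Delta_{i}=Z_{i}/a_{n}$ for
$i \geq 1$ and $\Delta_{i}=0$ otherwise. Then
$$ \frac{\wS_{k}}{a_{n}}=v_{n}(k/n)-\sum_{j=0}^{q-1}(1-A_{j})\Delta_{k-j}.$$

Let $\epsilon>0$ be different from the absolute sizes of the jumps of $v$, and let
$t_{1}<\cdots<t_{m}$ be the points of $(0,1)$ at which $v$ jumps by more than
$\epsilon$. For large $n$ there are exactly $m$ indices $k_{i} \leq n$ with
$|\Delta_{k_{i}}|>\epsilon$. They satisfy $k_{i}/n \to t_{i}$,
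$v_{n}((k_{i}-1)/n) \to v(t_{i}-)$ and $\Delta_{k_{i}} \to v(t_{i})-v(t_{i}-)$.
Call the indices $k_{i}+j$ with $0 \leq j<q$ special. With constants depending
only on $c$,
$$ \frac{\wS_{k}}{a_{n}}= \begin{cases}
 v_{n}((k_{i}-1)/n)+A_{j}\Delta_{k_{i}}+O(\epsilon), & \textrm{if $k=k_{i}+j$ is special},\\
 v_{n}(k/n)+O(\epsilon), & \textrm{otherwise}.
 \end{cases}$$
For a special index $k=k_{i}+j$ we have
$v_{n}(k/n)=v_{n}((k_{i}+q)/n)+O(\epsilon)$, and $k_{i}+q \leq n$ is not special.
So the minimum of $v_{n}(k/n)$ over the indices which are not special is
$\inf v+O(\epsilon)+o(1)$. Jumps of $v$ of size at most $\epsilon$ affect $F(c)$
by $O(\epsilon)$. Therefore $\limsup_{n}|F_{n}(c)-F(c)|=O(\epsilon)$, and we let
$\epsilon \to 0$.
\end{proof}

\begin{thm}\label{t:MA}
Let $(Z_{i})_{i \in \mathbb{Z}}$ be a strictly stationary sequence whose marginal
law is regularly varying with index $\alpha \in (0,2)$, and suppose that
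$(\ref{e:pr})$ and $(\ref{e:J1})$ hold. Let $(X_{i})$ be the moving average
process $(\ref{e:MA})$ with coefficients satisfying $(\ref{e:coef})$. Let
$\theta$ be given by $(\ref{e:thetaMA})$, and let $x \geq 0$.
\begin{itemize}
\item[(a)] Suppose $\theta<1$ and $\alpha_{Z}(n)=O(n^{-\lambda})$ for some
$\lambda>\theta/(1-\theta)$. Then $\Pr(T_{x}>n)$ is regularly varying with index
$-\theta$. Conditionally on $T_{x}>n$, the variable $S_{n}/(Ca_{n})$ converges in
distribution to the variable $Y$ determined by $(\ref{e:Pareto})$.
\item[(b)] Suppose $\theta=1$ and $\alpha_{Z}(n)=O(n^{-\lambda})$ for all
$\lambda>0$. Then $\Pr(T_{x}>n)=n^{-1+o(1)}$, and
$\liminf_{n \to \infty}n\Pr(T_{x}>n)>0$.
\item[(c)] It holds that $\theta \geq \rho$, with equality if and only if
$(\ref{e:AT})$ holds. For the given innovations, each number in $[\rho,1]$ is the
value of $\theta$ for some coefficients with $c_{j}=0$, $j \geq 2$.
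\end{itemize}
\end{thm}

\begin{proof}
Dividing $x$ and the coefficients by $C$, we may assume $C=1$. The inequality
$\lambda>\theta/(1-\theta)$ is equivalent to $\lambda/(1+\lambda)>\theta$. Hence
(a) and (b) follow from Theorem~\ref{t:general} and Propositions~\ref{p:theta}
and~\ref{p:cond}. Part (c) follows from Proposition~\ref{p:theta}, since for
$D \geq 0$ the coefficients $(c_{0},c_{1})=(1+D,-D)$ and $(-D,1+D)$ give
$(D_{+},D_{-})=(D,0)$ and $(0,D)$ respectively.
\end{proof}

\begin{rem}
Let $\alpha=1$. If $D_{-}>0$, then (\ref{e:psi}) gives
$2\psi(1-)=\log((1+D_{+})/D_{-})-1-D_{+}-D_{-}$. By convexity, $\theta=1$ if and
only if this number is not positive. This is so for $X_{i}=-Z_{i}+2Z_{i-1}$. For
$X_{i}=2Z_{i}-Z_{i-1}$ the exponent is the solution in $(0,1)$ of
$$ -\pi\theta\cot\pi\theta=\int_{0}^{1}\Big(\frac{w}{1+w}\Big)^{\theta}\,\rmd w,$$
which is approximately $0.58$.
\end{rem}

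\begin{rem}
The theorem also gives the growth of the expected number of records of
$(S_{n})$. Let the innovations be i.i.d., and let $c_{j}=0$ for $j>q$. The
probability that $S_{n}>S_{k}$ for all $0 \leq k<n$ equals $\Pr(T_{0}>n)$ for the
moving average with coefficients $c_{q},\ldots,c_{0}$. This reversal interchanges
$D_{+}$ and $D_{-}$. So if $\theta(D_{-},D_{+})<1$, then by Karamata's theorem the
expected number of strict records up to time $n$ is regularly varying with index
$1-\theta(D_{-},D_{+})$. This index has the random walk value $1-\rho$ only under
(\ref{e:AT}).
\end{rem}

\section{Moving average processes with random coefficients}\label{S:random}

Now let $X_{i}=\sum_{j \geq 0}C_{j}Z_{i-j}$, where, as in~\cite{Kr22}, the random
sequence $(C_{j})$ is independent of $(Z_{i})$. Then $C=\sum_{j}C_{j}$ and the
quantities $D_{+}$ and $D_{-}$ in (\ref{e:Dpm}) are random. Theorem~\ref{t:MA}
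applies conditionally on the coefficients. For the unconditional probability we
need its upper bound to be uniform.

\begin{thm}\label{t:random}
Let $(Z_{i})$ be as in Theorem~\ref{t:MA}, with $\alpha_{Z}(n)=O(n^{-\lambda})$
for all $\lambda>0$. Let $(C_{j})_{j \geq 0}$ be independent of $(Z_{i})$. Suppose
that $C>0$ and $\sum_{j}(j+1)|C_{j}/C|^{\eta} \leq \Lambda$ a.s., for some
constants $\Lambda<\infty$ and $\eta<\alpha$, $0<\eta \leq 1$. Then
$$ \Pr(S_{1}>0,\ldots,S_{n}>0)=n^{-\theta_{*}+o(1)}, \qquad \textrm{where } \
 \theta_{*}=\operatorname*{ess\,inf}\theta(D_{+},D_{-}).$$
Moreover, $\theta_{*}=\rho$ if and only if $\Pr(D_{+}+D_{-}<\epsilon)>0$ for every
$\epsilon>0$.
\end{thm}

\begin{proof}
The time $T_{0}$ does not change when the coefficients are divided by $C$, so we
assume $C=1$. Denote by $p_{n}(c)$ the value of $\Pr(T_{0}>n)$ for deterministic
coefficients $c$, and by $\theta(c)$ the corresponding exponent. By independence,
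$\Pr(T_{0}>n)=\E p_{n}((C_{j}))$. Let $\gamma>\theta_{*}$. By
Theorem~\ref{t:MA}, $n^{\gamma}p_{n}((C_{j})) \to \infty$ with positive
probability. Fatou's lemma gives $n^{\gamma}\Pr(T_{0}>n) \to \infty$.

Now let $0<\gamma<\theta_{*}$. The coefficients belong a.s.~to
$$ \mathcal{K}=\Big\{c : \sum_{j}c_{j}=1,\ \sum_{j}(j+1)|c_{j}|^{\eta} \leq \Lambda,\
 \theta(c) \geq \theta_{*}\Big\}.$$
This set is compact in $\ell^{1}$. Indeed, it is bounded, its elements have
uniformly small tails, and it is closed because $D_{+}$, $D_{-}$, and hence
$\theta$, are continuous on it. It suffices to show that
$\sup_{c \in \mathcal{K}}p_{n}(c)=O(n^{-\gamma})$. Fix $\kappa \in (\gamma,1)$ and
$\alpha\gamma<s'<s<\alpha\theta_{*}$. The number $N_{0}$ in (\ref{e:wbound})
depends on $c$ only through the constants in Lemma~\ref{l:LD}, in
Lemma~\ref{l:Markov}, and in Lemma~\ref{l:zeta}(i) with exponent $s'$. We check
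that each of them can be chosen uniformly on $\mathcal{K}$.

By (\ref{e:Hbound}), the moments of $H$ of any order less than $\alpha$ are
bounded on $\mathcal{K}$, and the variables $S_{n}^{*}/a_{n}$, $n \geq 1$,
$c \in \mathcal{K}$, form a tight family. So Lemma~\ref{l:LD} holds uniformly.

By (\ref{e:Lip}), the laws of $\min_{k \leq n}\wS_{k}/a_{n}$ and of $I(1)$ are
equicontinuous functions of $c$ in the L\'{e}vy metric. Hence the convergence
$\uS_{n}/a_{n} \dto I(1)$ is uniform on the compact set $\mathcal{K}$, and the
laws of $I(1)$ form a tight family. So Lemma~\ref{l:Markov} holds uniformly.

Finally, by (\ref{e:hz}), $u_{t}(y)$ is nonincreasing in $D_{+}$ and $D_{-}$. By
continuity of $\theta$, each $c \in \mathcal{K}$ has a neighborhood on which
$D_{+} \geq D_{+}'$ and $D_{-} \geq D_{-}'$ for a fixed pair with
$\alpha\theta(D_{+}',D_{-}')>s'$. Finitely many of these neighborhoods cover
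$\mathcal{K}$, and so Lemma~\ref{l:zeta}(i) holds uniformly. We conclude that
$\Pr(T_{0}>n)=O(n^{-\gamma})$.

The last assertion follows from Proposition~\ref{p:theta}: $\theta$ is
continuous at $(0,0)$, and $D_{+}+D_{-} \geq \epsilon$ implies
$\theta \geq \theta(\epsilon/2,0) \wedge \theta(0,\epsilon/2)>\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGP18} F. Aurzada, N. Guillotin-Plantard and F. P\`{e}ne, Persistence
probabilities for stationary increment processes, \emph{Stochastic Process.
Appl.} \textbf{128} (2018), 1750--1771.

\bibitem{AuMu23} F. Aurzada and S. Mukherjee, Persistence probabilities of
weighted sums of stationary Gaussian sequences, arXiv:2003.01192.

\bibitem{AMZ21} F. Aurzada, S. Mukherjee and O. Zeitouni, Persistence exponents
in Markov chains, arXiv:1703.06447.

\bibitem{AuSi15} F. Aurzada and T. Simon, Persistence probabilities and
exponents, in: \emph{L\'{e}vy Matters V}, Lecture Notes in Math. 2149, Springer,
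2015; numbering as in arXiv:1203.6554.

\bibitem{AvTa92} F. Avram and M. Taqqu, Weak convergence of sums of moving
averages in the $\alpha$--stable domain of attraction, \emph{Ann. Probab.}
\textbf{20} (1992), 483--503.

\bibitem{BaKr14} B. Basrak and D. Krizmani\'{c}, A limit theorem for moving
averages in the $\alpha$--stable domain of attraction, \emph{Stochastic Process.
Appl.} \textbf{124} (2014), 1070--1083.

\bibitem{BPS18} B. Basrak, H. Planini\'{c} and P. Soulier, An invariance
principle for sums and record times of regularly varying stationary sequences,
\emph{Probab. Theory Related Fields} \textbf{172} (2018), 869--914.

\bibitem{Bi73} N. H. Bingham, Maxima of sums of random variables and suprema of
stable processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{26} (1973), 273--296.

\bibitem{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular
Variation}, Cambridge University Press, 1987.

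\bibitem{CaCh06} M. E. Caballero and L. Chaumont, Conditioned stable L\'{e}vy
processes and the Lamperti representation, \emph{J. Appl. Probab.} \textbf{43}
(2006), 967--983.

\bibitem{CKSV20} S. Cho, P. Kim, R. Song and Z. Vondra\v{c}ek, Factorization and
estimates of Dirichlet heat kernels for non-local operators with critical
killings, \emph{J. Math. Pures Appl.} \textbf{143} (2020), 208--256.

\bibitem{DeJa89} M. Denker and A. Jakubowski, Stable limit distributions for
strongly mixing sequences, \emph{Statist. Probab. Lett.} \textbf{8} (1989),
477--483.

\bibitem{Go91} C. M. Goldie, Implicit renewal theory and tails of solutions of
random equations, \emph{Ann. Appl. Probab.} \textbf{1} (1991), 126--166.

\bibitem{GLL18} I. Grama, R. Lauvergnat and \'{E}. Le Page, Limit theorems for
Markov walks conditioned to stay positive under a spectral gap assumption,
\emph{Ann. Probab.} \textbf{46} (2018), 1807--1877.

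\bibitem{HaRi12} B. Haas and V. Rivero, Quasi-stationary distributions and Yaglom
limits of self-similar Markov processes, \emph{Stochastic Process. Appl.}
\textbf{122} (2012), 4054--4095.

\bibitem{Kr22} D. Krizmani\'{c}, Joint functional convergence of partial sums and
maxima for moving averages with weakly dependent heavy-tailed innovations and
random coefficients, arXiv preprint, October 2022.

\bibitem{Ri07} V. Rivero, Recurrent extensions of self-similar Markov processes
and Cram\'{e}r's condition II, \emph{Bernoulli} \textbf{13} (2007), 1053--1070.

\bibitem{Ro71} B. A. Rogozin, The distribution of the first ladder moment and
height and fluctuation of a random walk, \emph{Theory Probab. Appl.} \textbf{16}
(1971), 575--595.

\bibitem{SA54} E. Sparre Andersen, On the fluctuations of sums of random
variables II, \emph{Math. Scand.} \textbf{2} (1954), 195--223.

\bibitem{Ty10} M. Tyran-Kami\'{n}ska, Convergence to L\'{e}vy stable processes
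under some weak dependence conditions, \emph{Stochastic Process. Appl.}
\textbf{120} (2010), 1629--1650.

\bibitem{Wh02} W. Whitt, \emph{Stochastic-Process Limits}, Springer, New York,
2002.

\end{thebibliography}

\end{document}
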